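\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Optimal estimation in joint association and classification analysis of multi-view data with few labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-view studies often measure more subjects than they can label. For joint association and classification analysis (JACA), Zhang and Gaynanova bounded the squared estimation error by a multiple of $K\sum_d s_d\log(Kp_d)/n$. Here $K$ is the number of classes, $p_d$ and $s_d$ are the dimension and sparsity of view $d$, and $n$ is the number of complete labeled subjects. We show that unlabeled subjects can bear the whole cost of dimension and sparsity. With $N$ subjects, of whom $n$ are labeled, we estimate the same target at the rate $\sum_d s_d\log(ep_d/s_d)/N+1/n$ when the signal strength and the numbers of classes and factors are fixed. Consistency therefore holds however slowly $n$ grows. The shared factors that are unrelated to the class may be dense and stronger than the class factors, and no gap between canonical correlations is required. Our general bound covers block-missing data, weak signals, and growing numbers of classes and factors. A matching lower bound shows that the rate is minimax for sub-gaussian classes. The estimator runs in polynomial time when $N$, rather than $n$, meets the sample size condition of JACA.
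\end{abstract}

\section{Introduction}\label{sec:intro}

In multi-omics studies several high-dimensional views are recorded on each subject, while a class label such as a tumor subtype is available only for some. In the colorectal cancer data of \citet{ZG}, for example, 167 subjects have two views and a subtype, 51 have two views and no subtype, and 27 have one view and a subtype. We ask how much such incomplete subjects contribute to the estimation of discriminant vectors.

\citet{ZG} introduced joint association and classification analysis (JACA) under a model in which $D$ views share $K-1$ class factors and $q$ other factors. Its target $W^*$ stacks suitably transformed discriminant vectors of the views. With the model constants held fixed, their main result (Theorem~3 of the arXiv version) is
\begin{equation}\label{eq:old}
\|\wh W_{\rm JACA}-W^*\|_F^2=O_p\Big(\frac{K-1}{n}\sum_{d=1}^D s_d\log[(K-1)p_d]\Big)
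\quad\text{if } s_d^2\log[(K-1)p_d]=o(n),
\end{equation}
where all $n$ subjects are complete and labeled. They also propose a semi-supervised version, for which they give no error bound.

The obstacle to using unlabeled subjects is the presence of the $q$ other factors. Their canonical vectors need not be sparse, so they cannot in general be estimated when the dimension exceeds the sample size. Their canonical correlations may equal or exceed those of the class factors, so they cannot be ignored either.

In this work, we estimate only the part of the shared factors that sparse vectors can detect. The labels are spent on the resulting subspace, whose dimension is at most $K-1+q$. In the remaining directions a second view stands in for the label. For $n$ labeled subjects among $N$, and signal strength $\kappa$, the squared error is at most a constant times
\begin{equation}\label{eq:new}
\frac{\sum_{d}s_d\{K+\log(ep_d/s_d)\}}{n+\kappa N}+\frac{K(K+q)}{n},
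\end{equation}
provided that $n\gtrsim K\log K$ and that $N$ is large enough.

Our contributions are as follows. First, we prove a version of \eqref{eq:new} for block-missing data and views of unequal strength. Secondly, we attain it in polynomial time, with no initial estimator. Third, we prove a lower bound for every pattern of missing blocks. It shows that an unlabeled pair is worth about $\kappa$ labels, where $\kappa$ is the strength of the other view, and that unlabeled data cannot remove the dimension-free term.

Section~\ref{sec:method} describes the model and the estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:impl} concerns computation, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\subsection{Relation to prior work}

For one view, error bounds for sparse discriminant analysis are given by \citet{CZ}, \citet{Gay} and \citet{BLW}. These methods are supervised, and the minimax rate of \citet{CZ} shows that such methods need a number of labels of order $s\log p$. The additive form $s\{K+\log(ep/s)\}$ is familiar from group-sparse regression \citep{Lou}, and we do not claim it as new. What is new in \eqref{eq:new} is the sample size that divides it.

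The use of one view to label another goes back to co-training \citep{BM}. \citet{KF}, \citet{FKZ} and \citet{Lee} show that unlabeled pairs can reduce the number of labels to roughly the dimension of the shared structure. These analyses do not exploit sparsity. \citet{PASS} obtain a dimension-free label requirement in a sparse model. They are given a scalar surrogate for the label, whereas our surrogate is an unknown sparse function of a second high-dimensional view. \citet{CMZ} and \citet{AN} learn sparse rules from unlabeled data in one view, relying on the Gaussian form of the classes.

The closest results concern sparse canonical correlation analysis (CCA). \citet{GMZ} find its minimax rate when all canonical vectors are sparse, and we borrow their step of regressing the variates of one view on the other view. When $q=0$, their estimator followed by least squares on the labels is a natural route to a bound like \eqref{eq:new}, and their sample size condition has milder dependence on $\kappa$ and $K$ than ours. \citet{GMRZ} allow further dense canonical pairs whose correlations are well below those of the sparse pairs. Neither result covers dense factors with equal or larger correlation, as in Case~3 of the simulations of \citet{ZG}. To our knowledge, no earlier bound for that model has a label requirement free of $s$ and $p$.

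\subsection{Notation}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. For a matrix $Z$, $\|Z\|_2$ is the spectral norm, $\|Z\|_F$ the Frobenius norm, and $\|Z\|_{1,2}$ the sum of the Euclidean norms of the rows. Also $\langle Z,Z'\rangle=\Tr(Z^\top Z')$. A matrix or column vector is $a$-sparse if it has at most $a$ nonzero rows. Let $\|Z\|_{(a)}$ be the largest Frobenius norm of a set of at most $a$ rows of $Z$, and let
$$
\|Z\|_{[a]}=\max\{g^\top Zh:\ g,h \text{ are $a$-sparse unit vectors}\}.
$$
Thus $\|ZH\|_{(a)}\le\|Z\|_{[a]}\|H\|_F$ whenever $H$ is $a$-sparse.

\section{Proposed methodology}\label{sec:method}

\subsection{Connection between class labels and paired views}

Let $x=(x_1^\top,\dots,x_D^\top)^\top$ have mean zero, where $x_d\in\R^{p_d}$ and $D\ge2$. Let $y\in\{1,\dots,K\}$, $K\ge2$, have $\pr(y=k)=\pi_k>0$. Put $\bar\pi_j=\pi_1+\dots+\pi_j$, and define the score matrix $F=F(\pi)\in\R^{K\times(K-1)}$ by
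$$
F_{kj}=\Big(\frac{\pi_{j+1}}{\bar\pi_j\bar\pi_{j+1}}\Big)^{1/2}\ (k\le j),\qquad
F_{j+1,j}=-\Big(\frac{\bar\pi_j}{\pi_{j+1}\bar\pi_{j+1}}\Big)^{1/2},\qquad F_{kj}=0\ (k>j+1).
$$
These are the scores used in JACA. They satisfy $F^\top\pi=0$ and $F^\top\diag(\pi)F=I$. If $u_k^\top$ denotes row $k$ of $F$, then
$$
x_d=\Delta_du_y+\varepsilon_d,\qquad \Delta_d=\E(x_du_y^\top),\qquad \E(\varepsilon_d\mid y)=0 .
$$
Let $\Sigma_{dl}=\E(x_dx_l^\top)$ and $\Sigma_d=\Sigma_{dd}$, and define
$$
\Theta_d=\Sigma_d^{-1}\Delta_d,\qquad \Gamma_d=\Theta_d^\top\Sigma_d\Theta_d,\qquad V_d=\Theta_d\Gamma_d^{-1},\qquad r=K-1+q .
$$
The columns of $\Theta_d$ are the discriminant vectors. The eigenvalues of $\Gamma_d$ are the squared canonical correlations between $x_d$ and $u_y$, so they are at most one.

\begin{assumption}\label{a:model}
$\Cov(x\mid y)$ does not depend on $y$. Each $\Sigma_d$ is invertible, each $\Delta_d$ has rank $K-1$, and $r\le p_d$. There are matrices $A_d\in\R^{p_d\times q}$ with
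$$
\Sigma_{dl}=\Delta_d\Delta_l^\top+A_dA_l^\top\quad(d\ne l),\qquad A_d^\top\Theta_d=0 .
$$
\end{assumption}

The factor model of \citet{ZG}, with its identifiability conditions, satisfies Assumption~\ref{a:model}; see the proof of their Theorem~2. For $\alpha\in(0,1]$, their target $W^*=(W_1^{*\top},\dots,W_D^{*\top})^\top$ is the minimizer of
\begin{equation}\label{eq:pop}
\frac{\alpha}{2D}\sum_{d}\E\|u_y-W_d^\top x_d\|_2^2+\frac{1-\alpha}{2D(D-1)}\sum_{d<l}\E\|W_d^\top x_d-W_l^\top x_l\|_2^2 .
\end{equation}

\begin{lemma}\label{l:pop}
For any square matrices $\Gamma_1,\dots,\Gamma_D$ of order $K-1$ with $\|\Gamma_l\|_2\le1$, the system
\begin{equation}\label{eq:R}
R_d=\alpha I+\frac{1-\alpha}{D-1}\sum_{l\ne d}\Gamma_lR_l,\qquad d=1,\dots,D,
\end{equation}
has a unique solution, and $\|R_d\|_2\le1$. Under Assumption~\ref{a:model}, with the population $\Gamma_l$, we have $W_d^*=\Theta_dR_d$. Moreover, $\Sigma_{dl}V_l=\Delta_d$ for all $l\ne d$.
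\end{lemma}

The last identity says that $V_l^\top x_l$ has the same covariance with $x_d$ as the label score $u_y$. It suggests estimating each view from another in turn. However, an error in $V_l$ is passed on to view $d$ through $\Sigma_{dl}$, and this map need not shrink errors. We therefore first project out the directions in which it is large.

\subsection{Estimation from labels and pairs}\label{sec:est}

The subjects are independent copies of $(x,y)$. For each subject a fixed subset of the views is observed, and possibly the label. Let $n_d$ be the number of subjects with view $d$ and a label. Let $N_{dl}$ be the number with views $d$ and $l$, whether labeled or not.

The inputs are sparsity levels $s_d\le p_d$, signal levels $\kappa_d\in(0,1]$ and a constant $M\ge1$, whose meaning is fixed in Section~\ref{sec:upper}. Put
$$
p=\sum_dp_d,\qquad s=2\max_ds_d,\qquad \kappa=\min_d\kappa_d,\qquad
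\theta=\frac{\kappa}{9000M^5},\qquad b=\Big\lceil\frac{srM^2}{\theta^2}\Big\rceil .
$$
For each $d$, either choose a partner view $l=l(d)\ne d$ and set $N_d=N_{dl}$, or choose no partner and set $N_d=0$. The effective sample size is $m_d=n_d+\kappa_{l(d)}N_d$, read as $n_d$ when there is no partner.

\paragraph{Sample moments.}
Set aside $\lfloor N_d/2\rfloor$ of the subjects with views $d$ and $l$, taking unlabeled ones first. Let $S_d$ be the average of $x_{id}x_{il}^\top$ over them, and let $\wh\Sigma_{dl}$ be the average over the other paired subjects. At least $n_d/2$ labeled subjects with view $d$ are not set aside. Let $\wh\pi$ be their class frequencies, and let $\wh\Delta_d$ be their average of $x_{id}\wh u_i^\top$, where $\wh u_i^\top$ is row $y_i$ of $F(\wh\pi)$. If a class is absent, put $\wh\Delta_d=0$. Let $\wh\Sigma_d$ be the average of $x_{id}x_{id}^\top$ over all subjects with view $d$.

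\paragraph{Projection.}
We compute an orthogonal projection $\Pi_d\in\R^{p_d\times p_d}$ from $S=S_d$ by one of two rules.
\begin{description}
\item[Screening.] Let $J=\{i:\|S^\top e_i\|_{(s)}>2\theta/\sqrt s\}$ and $L=\{j:\|S_{J,j}\|_2>2\theta/\sqrt s\}$. Take the left singular vectors of $S_{J,L}$ with singular values above $\theta$, pad them with zeros outside $J$, and let $\Pi_d$ project onto their span.
\item[Search.] Let $\Pi_d$ minimize $\|(I-\Pi)S\|_{[s]}$ over $b$-sparse orthogonal projections $\Pi$ of rank at most $r$.
\end{description}
Selecting coordinates before a spectral step follows \citet{JL}. Define
$$
w_d=\kappa_{l(d)}N_d/m_d,\qquad P_d=w_d(I-\Pi_d).
$$
For a view with no partner, set $w_d=0$ and $P_d=0$, and omit all terms multiplied by $P_d$.

\paragraph{Iteration.}
Given $Z\in\R^{p_d\times(K-1)}$, solve the convex problem
\begin{equation}\label{eq:decode}
\mathop{\rm minimize}_{U}\ \Big\{s_d^{-1/2}\|U\|_{1,2}+25M\|\wh\Sigma_dU-Z\|_{(s_d)}\Big\},
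\end{equation}
a penalized relative of the Dantzig selector \citep{CT}. Keep the $s_d$ rows of largest norm, set the others to zero, and cap the singular values at $(M\kappa_d)^{1/2}$. Call the result $\Dcal_d(Z)$. Given $U$, let $\wh\Gamma_d(U)$ be $U^\top\wh\Sigma_dU$ with its eigenvalues clipped to $[\kappa_d/M,\kappa_d]$, and let $\wh V_d(U)=U\wh\Gamma_d(U)^{-1}$. Starting from $U_d^{(0)}=0$, update all views by
\begin{equation}\label{eq:iter}
U_d^{(t+1)}=\Dcal_d\Big\{(I-P_d)\wh\Delta_d+P_d\wh\Sigma_{dl}\wh V_l(U_l^{(t)})\Big\},\qquad l=l(d).
\end{equation}
Stop at any $t\ge\log_2\max_dm_d$. Let $\wh R_1,\dots,\wh R_D$ solve \eqref{eq:R} with $\wh\Gamma_l(U_l^{(t)})$ in place of $\Gamma_l$. Our estimator is $\wh W_d=U_d^{(t)}\wh R_d$.

\section{Estimation consistency}\label{sec:upper}

We bound the error of $\wh W$ under the following assumptions, each imposed for all $d$.

\begin{assumption}\label{a:sparse}
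$\Theta_d$ is $s_d$-sparse.
\end{assumption}

\begin{assumption}\label{a:tail}
$\pi_k\ge1/(MK)$ for all $k$, and $\E\{\exp(v^\top\varepsilon_d)\mid y\}\le\exp(M\|v\|_2^2/2)$ for all $v\in\R^{p_d}$.
\end{assumption}

\begin{assumption}\label{a:re}
$\|\Sigma_d\|_2\le M$, and $\langle H,\Sigma_dH\rangle\ge\|H\|_F^2/M$ for all $H\in\R^{p_d\times(K-1)}$ with $\|H\|_{1,2}\le3\sqrt{s_d}\|H\|_F$.
\end{assumption}

\begin{assumption}\label{a:signal}
The eigenvalues of $\Gamma_d$ lie in $[\kappa_d/M,\kappa_d]$.
\end{assumption}

The tail condition in Assumption~\ref{a:tail} holds for Gaussian classes once $\|\Sigma_d\|_2\le M$. Assumption~\ref{a:re} combines a restricted eigenvalue condition with a bound on the largest eigenvalue; \citet{ZG} use coordinatewise bounds in place of the latter. Assumption~\ref{a:signal} defines the strength of each view. No sparsity is imposed on $A_d$, $\Delta_d$ or $\Sigma_d^{-1}$, and the canonical correlations between views may be in any order.

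For $h\ge1$ define the nondecreasing function
$$
\phi_d(h)=(s_d\wedge h)\Big\{K+\log\frac{eh}{s_d\wedge h}\Big\}.
$$
In particular, $\phi_d(p_d)=s_d\{K+\log(ep_d/s_d)\}$ and $\phi_d(r)\le(K+1)r$.

\begin{thm}\label{t:upper}
Let Assumptions~\ref{a:model}--\ref{a:signal} hold and let $\eta\in(0,1)$. There is a constant $C$, depending only on $(M,D,\alpha,\eta)$, with the following property. Suppose that each view $d$ has $n_d\ge CK\log K$ and satisfies one of:
\begin{enumerate}
\item[(a)] it has no partner, and $n_d\ge Cs\log p$;
\item[(b)] it uses screening, and $N_d\ge C\kappa^{-4}rs^2\log p$;
\item[(c)] it uses search, and $N_d\ge C\kappa^{-4}rs\log p$.
\end{enumerate}
Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:main}
\|\wh W-W^*\|_F^2\le C\sum_{d=1}^D\Big\{\frac{\phi_d(p_d)}{m_d}+\frac{\phi_d(r)}{n_d}\Big\}.
\end{equation}
\end{thm}

The second term is the supervised rate for a problem with $r$ variables instead of $p_d$. If $n_d=n$, $N_d=N$ and $\kappa_d=\kappa$, then \eqref{eq:main} gives \eqref{eq:new}.

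\begin{remark}
For $n$ complete labeled subjects, option (a) gives the bound $2C\sum_d\phi_d(p_d)/n$ when $n\ge Cs\log p$. Compared with \eqref{eq:old}, the product of $K$ and the logarithm becomes a sum, and the required sample size is linear in $s$.
\end{remark}

\begin{remark}
Let $K$, $q$ and $\kappa$ be fixed. Then \eqref{eq:old} requires $n\gg s^2\log p$. Under (b) the same condition is placed on $N$, and any $n\to\infty$ gives consistency. The dimension may still be far larger than $N$.
\end{remark}

The proof shows that $\Pi_d$ makes $\|(I-\Pi_d)\Sigma_{dl}\|_{[s]}$ a small multiple of $\kappa$, although the spectral norm of this matrix may remain large. Because the iterates are sparse, this suffices for each step of \eqref{eq:iter} to halve the error, up to noise, starting from zero.

\section{Minimax lower bound}\label{sec:lower}

Let $\mathcal P$ be the set of distributions satisfying Assumptions~\ref{a:model}--\ref{a:signal} for given $(D,K,q,M)$ and $(p_d,s_d,\kappa_d)_{d\le D}$. Fix any pattern of missing blocks with all $n_d\ge1$, and put
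$$
\bar m_d=n_d+\max_{l\ne d}\kappa_lN_{dl},\qquad \bar n=\max_dn_d,\qquad \bar\kappa=\max_d\kappa_d .
$$

\begin{thm}\label{t:lower}
There is an absolute constant $M_0$ such that the following holds. Suppose that $s_d\ge2(K-1)$ for all $d$ and $M\ge M_0\vee200K\sum_d\kappa_d$. Let
$$
\psi=\sum_{d=1}^D\Big\{\frac{\phi_d(p_d)}{\bar m_d}\wedge\kappa_d\Big\}+\mathbf 1\{r\ge2\}\Big\{\frac{\min_d\phi_d(r)}{\bar n}\wedge\bar\kappa\Big\}.
$$
Then, for some $c>0$ depending only on $(M,D,\alpha)$, every estimator $\widetilde W$ satisfies
$$
\sup_{\mathcal P}\ \pr\big(\|\widetilde W-W^*\|_F^2\ge c\psi\big)\ge1/4 .
$$
If $\mathcal P$ is restricted to Gaussian classes, the same holds with the last term of $\psi$ omitted and with $\bar m_d$ replaced by the number of subjects having view $d$.
\end{thm}

The minima cap each term at the level of the signal. Below these caps, the first terms in Theorems~\ref{t:upper} and~\ref{t:lower} agree when each view uses its best partner. The second terms agree when $r\ge2$ and both $n_d$ and $s_d\wedge r$ are comparable across views. For large constant $M$, the condition on $M$ covers fixed $K$ with any signal levels, and growing $K$ with $\kappa_d=O(1/K)$. Unlabeled subjects with a single view do not enter $\psi$.

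\begin{cor}\label{c:rate}
Fix $D$, $K$, $q$, $\alpha$, $M$ and the $\kappa_d$ as in Theorem~\ref{t:lower}, with $r\ge2$, and let $s_d\ge2(K-1)$. Suppose that all views are observed on $N\ge Cs\log p$ subjects, of whom $n\ge C$ are labeled, for a large enough constant $C$. The minimax rate in probability of $\|\widetilde W-W^*\|_F^2$ over $\mathcal P$ is
$$
\frac1N\sum_{d=1}^Ds_d\log\frac{ep_d}{s_d}+\frac1n .
$$
\end{cor}

Thus labeling a fraction $1/\sum_ds_d\log(ep_d/s_d)$ of the subjects gives the same rate as labeling all of them. From that fraction upward, the estimator is also rate-optimal for Gaussian classes.

\section{Implementation}\label{sec:impl}

Screening needs sorting and one singular value decomposition per view, and it does not use $q$. Each of the logarithmically many iterations solves $D$ convex problems \eqref{eq:decode}, whose objective and subgradients are computed by sorting row norms. Solving \eqref{eq:decode} to within $\epsilon$ of its minimum adds only $2\epsilon$ to the bound in Lemma~\ref{l:decode}, by the same proof. Options (a) and (b) therefore run in polynomial time. Search is combinatorial, and serves to show that the factor $s^2$ in (b) is not needed statistically.

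\section{Discussion}\label{sec:disc}

We have shown that the discriminant vectors of the JACA model can be estimated from a number of labels that depends on neither dimension nor sparsity, and we have identified the optimal rate. Several questions remain. First, our results concern a new estimator of the JACA target. We do not claim that semi-supervised JACA attains \eqref{eq:main}, and our estimator uses $s_d$, $\kappa_d$ and $M$. Secondly, we have not optimized the powers of $\kappa$ and $r$ in (b) and (c). The factor $s^2$ in (b) agrees with the computational barrier for sparse CCA \citep{GMZ}, but we prove no such barrier here. Finally, the lower bound on the label term uses non-Gaussian classes. If the classes are known to be Gaussian, higher moments of the unlabeled data are informative, and that term may be reducible.

\appendix

\section{Proofs of the main results}

Constants $C,c>0$ may change from line to line and depend only on $(M,D,\alpha,\eta)$. A statement holds \emph{with high probability} if, for any fixed $\eta$ and suitable constants, it holds with probability at least $1-\eta$. The number of such events that we intersect depends only on $D$.

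The matrices $\Theta_d$ and $V_d$ are $s_d$-sparse and have rank $K-1$, and $V_d^\top\Sigma_dV_d=\Gamma_d^{-1}$. Also $\Sigma_d-\Delta_d\Delta_d^\top$ is positive semidefinite. The assumptions therefore give
\begin{equation}\label{eq:basic}
\|\Theta_d\|_2^2\le M\kappa_d,\quad \|V_d\|_2^2\le M^2/\kappa_d,\quad\|\Delta_d\|_2^2\le M,\quad K^2\le2\phi_d(h)\ \text{ for } h\ge K-1,
\end{equation}
as well as $K\le s\wedge p$.

\begin{proof}[Proof of Lemma~\ref{l:pop}]
The right side of \eqref{eq:R} defines a contraction with factor $1-\alpha$ in the norm $\max_d\|R_d\|_2$, and it maps the unit ball into itself. This proves the first claim. Since $A_l^\top\Theta_l=0$, we have $\Sigma_{dl}\Theta_l=\Delta_d\Gamma_l$, and so $\Sigma_{dl}V_l=\Delta_d$. The function \eqref{eq:pop} is strictly convex, with stationarity equations
$$
\Sigma_dW_d-\frac{1-\alpha}{D-1}\sum_{l\ne d}\Sigma_{dl}W_l=\alpha\Delta_d .
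$$
For $W_l=\Theta_lR_l$ these are the equations \eqref{eq:R} multiplied on the left by $\Delta_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Write $l=l(d)$. The projection $\Pi_d$ depends only on the subjects set aside for view $d$, so it is independent of $(\wh\Delta_d,\wh\Sigma_{dl})$. We condition on it when applying Lemmas~\ref{l:cov} and~\ref{l:label} to these two matrices. No other independence between the sample moments is used.

\emph{Step 1: the operators.} The matrix $\wh\Sigma_d$ uses at least $n_d\vee N_d\ge Cs\log p$ subjects. By Lemma~\ref{l:cov}, with high probability,
\begin{equation}\label{eq:ev1}
\|\wh\Sigma_d-\Sigma_d\|_{[s]}\le1/(32M).
\end{equation}
For a view with a partner, the same lemma gives $\|S_d-\Sigma_{dl}\|_{[2b]}\le C(b\log p/N_d)^{1/2}$. Since $b\le Crs/\kappa^2$, this is at most $\theta/\sqrt s$ under (b), and at most $\theta$ under (c). By Lemma~\ref{l:proj}, $\Pi_d$ has rank at most $r$ and $\|(I-\Pi_d)\Sigma_{dl}\|_{[s]}\le8\theta$. Lemma~\ref{l:cov} also gives $\|(I-\Pi_d)(\wh\Sigma_{dl}-\Sigma_{dl})\|_{[s]}\le\theta$. Hence, with high probability,
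\begin{equation}\label{eq:ev2}
\|P_d\wh\Sigma_{dl}\|_{[s]}\le9\theta .
\end{equation}

\emph{Step 2: the noise.} Let
$$
\xi_d=\|(I-P_d)(\wh\Delta_d-\Delta_d)\|_{(s_d)}+\|P_d(\wh\Sigma_{dl}-\Sigma_{dl})V_l\|_{(s_d)}+\|(\wh\Sigma_d-\Sigma_d)\Theta_d\|_{(s_d)} .
$$
Note that $I-P_d=(1-w_d)I+w_d\Pi_d$. Apply Lemma~\ref{l:label} to $I$ and to $\Pi_d$, and apply Lemma~\ref{l:cov} with \eqref{eq:basic} to the other two terms. With high probability,
$$
\xi_d^2\le C\phi_d(p_d)\Big\{\frac{(1-w_d)^2}{n_d}+\frac{w_d^2}{\kappa_lN_d}+\frac1{n_d\vee N_d}\Big\}+C\frac{\phi_d(r)}{n_d},
$$
where the middle fraction is absent if there is no partner. The first two fractions sum to $1/m_d$, and the third is at most $2/m_d$. Thus $\xi=\max_d\xi_d$ satisfies
\begin{equation}\label{eq:xi}
\xi^2\le C\sum_d\{\phi_d(p_d)/m_d+\phi_d(r)/n_d\}.
\end{equation}
The remaining steps are deterministic, given \eqref{eq:ev1}--\eqref{eq:xi}.

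\emph{Step 3: contraction.} Let $\epsilon_t=\max_d\|U_d^{(t)}-\Theta_d\|_F$, and let $Z_d$ be the argument of $\Dcal_d$ in \eqref{eq:iter}. Since $\Sigma_{dl}V_l=\Delta_d=\Sigma_d\Theta_d$,
\begin{align*}
Z_d-\wh\Sigma_d\Theta_d={}&(I-P_d)(\wh\Delta_d-\Delta_d)+P_d(\wh\Sigma_{dl}-\Sigma_{dl})V_l-(\wh\Sigma_d-\Sigma_d)\Theta_d\\
&+P_d\wh\Sigma_{dl}\{\wh V_l(U_l^{(t)})-V_l\}.
\end{align*}
The matrix in braces is $s$-sparse. Every iterate, including $U_l^{(0)}=0$, meets the conditions of Lemma~\ref{l:norm}. That lemma, Lemma~\ref{l:decode} and \eqref{eq:ev2} give
$$
\epsilon_{t+1}\le100M\big\{\xi+9\theta\cdot5M^4\kappa^{-1}(\epsilon_t+\xi)\big\}=100M\xi+\tfrac12(\epsilon_t+\xi).
$$
As $\epsilon_0^2\le MK$, it follows that $\epsilon_t\le2^{-t}(MK)^{1/2}+(200M+1)\xi$. At the stopping time $4^{-t}K\le\phi_1(p_1)/m_1$. So $\epsilon_t^2$ obeys the bound \eqref{eq:xi} with a larger constant.

\emph{Step 4: the target.} Write $\wh\Gamma_j=\wh\Gamma_j(U_j^{(t)})$. Subtracting the two systems \eqref{eq:R} gives
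$$
\wh R_d-R_d=\frac{1-\alpha}{D-1}\sum_{j\ne d}\big\{\wh\Gamma_j(\wh R_j-R_j)+(\wh\Gamma_j-\Gamma_j)R_j\big\}.
$$
Hence $\alpha\max_d\|\wh R_d-R_d\|_F\le\max_j\|\wh\Gamma_j-\Gamma_j\|_F\le C(\epsilon_t+\xi)$, by Lemmas~\ref{l:pop} and~\ref{l:norm}. Finally,
$$
\|\wh W_d-W_d^*\|_F\le\epsilon_t\|\wh R_d\|_2+\|\Theta_d\|_2\|\wh R_d-R_d\|_F\le C(\epsilon_t+\xi).
$$
Squaring and summing over $d$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Since $\psi$ has at most $D+1$ terms, it suffices to treat each separately. We use Fano's inequality in the following form. Suppose that a family indexed by $\Qcal$, $|\Qcal|\ge4$, has pairwise Kullback--Leibler divergences at most $\frac14\log|\Qcal|$, and targets pairwise at least $2\rho$ apart. Then under some member of the family any estimator has error at least $\rho$ with probability at least $1/4$.

In both families below, $\pi_k=1/K$, $\Sigma_l=I$ and $\Delta_l=(\kappa_l/M)^{1/2}Q_l$, where $Q_l$ is $s_l$-sparse with orthonormal columns. Either $A_l=0$, or $(M/\kappa_l)^{1/2}[\Delta_l\ A_l]$ has orthonormal columns. Define $\Sigma_{dl}$ by Assumption~\ref{a:model}, and let $\Sigma$ and $\Delta$ be the full covariance matrix and the stacked $\Delta_l$. Then
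$$
\|\Delta\|_2^2=\sum_l\kappa_l/M\le1/(200K).
$$
The same bound holds for $\|\Sigma-I\|_2$, because $\Sigma-I$ is a positive semidefinite matrix of norm $\sum_l\kappa_l/M$ minus its diagonal blocks. Lemma~\ref{l:family} thus supplies a distribution in $\mathcal P$, with $\Theta_l=\Delta_l$ and $\Gamma_l=(\kappa_l/M)I$. Summing its divergence bound over subjects, the divergence between two such experiments is at most
\begin{equation}\label{eq:KL}
C\sum_dn_d\|\Delta_d-\Delta_d'\|_F^2+C\sum_{d\ne l}N_{dl}\|\Sigma_{dl}-\Sigma_{dl}'\|_F^2 .
\end{equation}
Iterating \eqref{eq:R} from zero shows that $R_l=c_lI$, where $c_l\ge\alpha$ does not depend on $Q_1,\dots,Q_D$. Therefore
\begin{equation}\label{eq:sep}
\|W^*-W^{*\prime}\|_F^2\ge\alpha^2M^{-1}\sum_l\kappa_l\|Q_l-Q_l'\|_F^2 .
\end{equation}

\emph{The term for view $d$.} Take all $A_l=0$ and fix $Q_l$ for $l\ne d$. Let $Q_d$ range over the set of Lemma~\ref{l:pack} with $(h,a)=(p_d,s_d)$. Then \eqref{eq:KL} is at most $C\kappa_d\bar m_d\delta^2$, and \eqref{eq:sep} is at least $c\kappa_d\delta^2$. Fano's inequality applies with $\delta^2=c'[\{\phi_d(p_d)/(\kappa_d\bar m_d)\}\wedge1]$ for small $c'$, and gives the required term.

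\emph{The label term.} Let $r\ge2$, and let $Q$ range over the set of Lemma~\ref{l:pack} with $(h,a)=(r,\min_ds_d)$. Complete $Q$ to an orthogonal matrix $[Q\ Q_\perp]$. For every $l$, let $[\Delta_l\ A_l]$ be $(\kappa_l/M)^{1/2}[Q\ Q_\perp]$ padded with zero rows. Then $\Sigma$ does not depend on $Q$. So \eqref{eq:KL} is at most $C\bar n\bar\kappa\delta^2$, while \eqref{eq:sep} is at least $c\bar\kappa\delta^2$. Take $\delta^2=c'[\{\min_d\phi_d(r)/(\bar n\bar\kappa)\}\wedge1]$.

\emph{Gaussian classes.} Use the parameters of the first family, with the views independent given $y$ and $x_l\mid y\sim\mathcal N(\Delta_lu_y,I-\Delta_l\Delta_l^\top)$. Revealing all labels can only increase the divergences. A subject then contributes at most $C\|\Delta_d-\Delta_d'\|_F^2\le C\kappa_d\delta^2$ if view $d$ is observed, and zero otherwise. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
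Use option (c) with any partners. Both $m_d$ and $\bar m_d$ are of order $N$, and $\phi_d(r)$ is of order one. The ratios $\phi_d(p_d)/N$ and $1/n$ are bounded, so the caps in $\psi$ affect only constants. Theorems~\ref{t:upper} and~\ref{t:lower} then give the same rate.
\end{proof}

\section{Supporting lemmas}

\subsection{Deterministic bounds}

\begin{lemma}\label{l:proj}
Let $T=\Sigma_{dl}$ and $\Ecal=S_d-T$. Suppose that screening is used and $\|\Ecal\|_{[2b]}\le\theta/\sqrt s$, or that search is used and $\|\Ecal\|_{[2b]}\le\theta$. Then $\Pi_d$ has rank at most $r$, and $\|(I-\Pi_d)T\|_{[s]}\le8\theta$.
\end{lemma}

\begin{proof}
The matrix $T$ has rank at most $r$ and $\|T\|_2\le M$, so $\|T\|_F^2\le rM^2$. Hence at most $b$ of its rows, and at most $b$ of its columns, have norm above $\theta/\sqrt s$. Note that $b\ge s$.

\emph{Screening.} For every $i$ we have $\|\Ecal^\top e_i\|_{(s)}\le\theta/\sqrt s$. So the rows of $T$ in $J$ have norm above $\theta/\sqrt s$, and $|J|\le b$. Consequently $\|\Ecal_{J,j}\|_2\le\theta/\sqrt s$ for every $j$, and the same argument gives $|L|\le b$. By the triangle inequality,
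$$
\|T^\top e_i\|_{(s)}\le3\theta/\sqrt s\quad(i\notin J),\qquad \|T_{J,j}\|_2\le3\theta/\sqrt s\quad(j\notin L).
$$
Since $\|\Ecal_{J,L}\|_2\le\theta$, Weyl's inequality shows that $S_{J,L}$ has at most $r$ singular values above $\theta$. This bounds the rank. Let $\Pi$ be the $J\times J$ block of $\Pi_d$. Then $\|(I-\Pi)S_{J,L}\|_2\le\theta$, and so $\|(I-\Pi)T_{J,L}\|_2\le2\theta$. For $s$-sparse unit vectors $g$ and $h$,
$$
g^\top(I-\Pi_d)Th=\sum_{i\notin J}g_ie_i^\top Th+g_J^\top(I-\Pi)T_{J,L}h_L+\sum_{j\notin L}h_j\,g_J^\top(I-\Pi)T_{J,j}.
$$
As $\|g\|_1,\|h\|_1\le\sqrt s$, the three terms are at most $3\theta$, $2\theta$ and $3\theta$.

\emph{Search.} For any candidate $\Pi$ and any $s$-sparse unit vector $g$, the vector $(I-\Pi)g$ is $2b$-sparse with norm at most one. Hence $\|(I-\Pi)\Ecal\|_{[s]}\le\theta$. Obtain $T^\circ$ from $T$ by setting to zero the rows of norm at most $\theta/\sqrt s$. The projection $\Pi^\circ$ onto the column space of $T^\circ$ is a candidate. It satisfies $(I-\Pi^\circ)T=T-T^\circ$, and $\|T-T^\circ\|_{[s]}\le\theta$. Comparing $\Pi_d$ with $\Pi^\circ$ gives $\|(I-\Pi_d)T\|_{[s]}\le3\theta$.
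\end{proof}

\begin{lemma}\label{l:decode}
If \eqref{eq:ev1} holds, then for every $Z$ the matrix $\Dcal_d(Z)$ is $s_d$-sparse, and
$$
\|\Dcal_d(Z)-\Theta_d\|_F\le100M\|\wh\Sigma_d\Theta_d-Z\|_{(s_d)} .
$$
\end{lemma}

\begin{proof}
Let $U$ solve \eqref{eq:decode}, and put $H=U-\Theta_d$ and $\nu=\|\wh\Sigma_d\Theta_d-Z\|_{(s_d)}$. Sparsity of $\Theta_d$ gives $\|U\|_{1,2}\ge\|\Theta_d\|_{1,2}+\|H\|_{1,2}-2\sqrt{s_d}\|H\|_F$. Comparing the objective at $U$ and at $\Theta_d$, we obtain
$$
s_d^{-1/2}\|H\|_{1,2}+25M\|\wh\Sigma_dH\|_{(s_d)}\le2\|H\|_F+50M\nu .
$$
Suppose that $\|H\|_F>50M\nu$. The right side is then at most $3\|H\|_F$, so Assumption~\ref{a:re} applies to $H$. As in \citet{CT}, write $H=H_1+H_2+\cdots$, where $H_1$ holds the $s_d$ largest rows, $H_2$ the next $s_d$, and so on. Since $\|H_{j+1}\|_F\le s_d^{-1/2}\|H_j\|_{1,2}$, we have $\sum_j\|H_j\|_F\le4\|H\|_F$. Therefore
\begin{align*}
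\frac{\|H\|_F^2}M&\le\sum_j\langle H_j,\wh\Sigma_dH\rangle+\sum_{i,j}\langle H_i,(\Sigma_d-\wh\Sigma_d)H_j\rangle
\le\Big(\frac{12}{25}+\frac{16}{32}\Big)\frac{\|H\|_F^2}M,
\end{align*}
a contradiction. Thus $\|H\|_F\le50M\nu$.

Keeping the $s_d$ largest rows gives a best $s_d$-sparse approximation of $U$, so it at most doubles the error. Capping singular values preserves zero rows. It is the Frobenius projection onto a convex set that contains $\Theta_d$, by \eqref{eq:basic}, so it does not increase the error.
\end{proof}

\begin{lemma}\label{l:norm}
Let \eqref{eq:ev1} hold, and let $U$ be $s_d$-sparse with $\|U\|_2^2\le M\kappa_d$. Put $\epsilon=\|U-\Theta_d\|_F+\|(\wh\Sigma_d-\Sigma_d)\Theta_d\|_{(s_d)}$. Then
$$
\|\wh\Gamma_d(U)-\Gamma_d\|_F\le4M^{3/2}\kappa_d^{1/2}\epsilon,\qquad\|\wh V_d(U)-V_d\|_F\le5M^4\kappa_d^{-1}\epsilon .
$$
\end{lemma}

\begin{proof}
With the $s$-sparse matrix $H=U-\Theta_d$,
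$$
U^\top\wh\Sigma_dU-\Gamma_d=H^\top\wh\Sigma_dU+\Theta_d^\top\wh\Sigma_dH+\Theta_d^\top(\wh\Sigma_d-\Sigma_d)\Theta_d .
$$
Since $\|\wh\Sigma_d\|_{[s]}\le2M$, its Frobenius norm is at most $4M(M\kappa_d)^{1/2}\epsilon$. Clipping eigenvalues is the Frobenius projection onto a convex set that contains $\Gamma_d$. This proves the first bound. For the second, write $\wh\Gamma=\wh\Gamma_d(U)$ and
$$
\wh V_d(U)-V_d=H\wh\Gamma^{-1}+\Theta_d\wh\Gamma^{-1}(\Gamma_d-\wh\Gamma)\Gamma_d^{-1}.
$$
Both inverses have spectral norm at most $M/\kappa_d$, so the Frobenius norm is at most $(M+4M^4)\epsilon/\kappa_d$.
\end{proof}

\subsection{Concentration bounds}

We use the following standard facts \citep[Chapters~2 and~4]{Ver}. A product of two sub-gaussian variables is sub-exponential. An average of $N$ independent centered variables with sub-exponential norms at most $B$ exceeds $CB(t/N)^{1/2}$ in absolute value with probability at most $2e^{-t}$, for $0\le t\le N$. The unit sphere of $\R^a$ has a $1/2$-net of size at most $5^a$ and a $1/4$-net of size at most $9^a$. Maximizing a linear form over a $1/2$-net, or a bilinear form over two $1/4$-nets, loses at most a factor of two.

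Let $\wh\pi$ be the class frequencies of $N\ge CK\log K$ subjects, whether or not their labels are observed. Chernoff's bound gives $\pr(|\wh\pi_k/\pi_k-1|>t)\le2\exp(-N\pi_kt^2/3)$ for $t\le1$. So, with high probability,
\begin{equation}\label{eq:freq}
\max_k|\wh\pi_k/\pi_k-1|\le C(K\log K/N)^{1/2}\le1/2 .
\end{equation}
We write $O=\diag(\pi)^{1/2}F(\pi)$, a matrix with orthonormal columns.

\begin{lemma}\label{l:rows}
Let $Z$ be a random matrix with rows $z_j$, $j\le p_d$. Let $v_j\in[0,1]$ satisfy $\sum_jv_j\le h$, where $h\ge1$. Suppose that $\pr\{\|z_j\|_2^2>v_j(K+t)\}\le e^{-t}$ for all $j$ and $0\le t\le t_0=\log(2p/\eta)$. Then $\|Z\|_{(s_d)}^2\le2\phi_d(h)/\eta$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $\tau_j=t_0\wedge(\|z_j\|_2^2/v_j-K)_+$, with $\tau_j=0$ if $v_j=0$. Then $\pr(\tau_j>t)\le e^{-t}$ for all $t\ge0$. With probability at least $1-\eta/2$, we have $\|z_j\|_2^2\le v_j(K+\tau_j)$ for all $j$. Put $h'=s_d\wedge h$ and $a=\log(h/h')$. Any $s_d$ of the $v_j$ sum to at most $h'$, so on this event
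$$
\|Z\|_{(s_d)}^2\le h'(K+a)+\sum_jv_j(\tau_j-a)_+ .
$$
The last sum has mean at most $he^{-a}=h'$. By Markov's inequality it is at most $2h'/\eta$ with probability at least $1-\eta/2$.
\end{proof}

\begin{lemma}\label{l:cov}
Let $\Ecal=N^{-1}\sum_{i=1}^Nx_{id}x_{il}^\top-\Sigma_{dl}$, where $l=d$ is allowed. Let $P\in\R^{p_d\times p_d}$ and $V\in\R^{p_l\times(K-1)}$ be fixed, with $\|P\|_2\le1$. If $a\ge K$ is an integer and $N\ge Ca\log p$, then with high probability
$$
\|P\Ecal\|_{[a]}^2\le\frac{Ca\log p}N,\qquad\|P\Ecal V\|_{(s_d)}^2\le\frac{C\|V\|_2^2\,\phi_d(p_d)}N .
$$
\end{lemma}

\begin{proof}
The conditional mean of $\Ecal$ given the labels is $\Delta_d\Omega\Delta_l^\top$, where
$$
\Omega=N^{-1}\sum_iu_{y_i}u_{y_i}^\top-I=O^\top\diag(\wh\pi_k/\pi_k-1)O .
$$
Its spectral norm $\|\Omega\|_2$ is bounded by \eqref{eq:freq}, and $\E\|\Omega\|_F^2\le\sum_k1/(N\pi_k)\le MK^2/N$. By \eqref{eq:basic}, Markov's inequality and $K\log K\le a\log p$, the conditional mean satisfies both claims.

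Let $\Ecal'=\Ecal-\Delta_d\Omega\Delta_l^\top$, and condition on labels satisfying \eqref{eq:freq}. For fixed vectors $g,h$ of norm at most one,
\begin{align*}
g^\top\Ecal'h={}&\frac1N\sum_i(g^\top\Delta_du_{y_i})(h^\top\varepsilon_{il})+\frac1N\sum_i(g^\top\varepsilon_{id})(h^\top\Delta_lu_{y_i})\\
&+\frac1N\sum_ig^\top\{\varepsilon_{id}\varepsilon_{il}^\top-\E(\varepsilon_d\varepsilon_l^\top)\}h .
\end{align*}
Because $\sum_i(g^\top\Delta_du_{y_i})^2\le2MN$, and likewise for $h$, the first two averages are sub-gaussian with variance parameter at most $C/N$. The third has independent sub-exponential terms. They are conditionally centered since the class covariances are equal. Hence
\begin{equation}\label{eq:bil}
\pr\{|g^\top\Ecal'h|>C(t/N)^{1/2}\}\le6e^{-t},\qquad0\le t\le N .
\end{equation}
For the first claim, apply \eqref{eq:bil} to $(P^\top g,h)$, with $g$ and $h$ ranging over $1/4$-nets on all supports of sizes $a\wedge p_d$ and $a\wedge p_l$. There are at most $(9p)^{2a}$ pairs, so a union bound with $t=Ca\log p$ suffices. For the second, apply \eqref{eq:bil} to $(P^\top e_j,Vv/\|V\|_2)$, with $v$ in a $1/2$-net of the unit sphere of $\R^{K-1}$. This gives
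$$
\pr\{\|e_j^\top P\Ecal'V\|_2^2>C\|V\|_2^2(K+t)/N\}\le e^{-t},\qquad 0\le t\le\log(2p/\eta).
$$
Now rescale and apply Lemma~\ref{l:rows} with $v_j=1$ and $h=p_d$.
\end{proof}

\begin{lemma}\label{l:label}
Let $\wh\Delta_d$ be computed from $n\ge CK\log K$ labeled subjects. Let $\Pi$ be a fixed orthogonal projection of rank at most $h$, where $h\ge K-1$. With high probability,
$$
\|\Pi(\wh\Delta_d-\Delta_d)\|_{(s_d)}^2\le C\phi_d(h)/n .
$$
\end{lemma}

\begin{proof}
Work on the event $\mathcal A$ given by \eqref{eq:freq} with $N=n$. Put $\wh O=\diag(\pi)^{-1/2}\diag(\wh\pi)F(\wh\pi)$. Then
$$
\wh\Delta_d-\Delta_d=\Delta_dO^\top(\wh O-O)+\Xi,\qquad\Xi=n^{-1}\sum_i\varepsilon_{id}\wh u_i^\top .
$$
By the formula for $F$, the entry $\wh O_{kj}$ equals $O_{kj}$ times a product of four factors $\{\wh\pi(B)/\pi(B)\}^\beta$. Here $B$ is a nonempty set of classes and $\beta\in\{1,1/2,-1/2\}$. Each ratio $\wh\pi(B)/\pi(B)$ has mean one and variance at most $MK/n$. On $\mathcal A$ the ratios lie in $[1/2,3/2]$, where the product is Lipschitz. Since $\|O\|_F^2=K-1$, we obtain $\E(\|\wh O-O\|_F^2\mathbf 1_{\mathcal A})\le CK^2/n$. By Markov's inequality and \eqref{eq:basic}, the first term satisfies the claim.

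Now condition on the labels. For a unit vector $v$ we have $\sum_i(\wh u_i^\top v)^2=n$. So $e_j^\top\Pi\Xi v$ is sub-gaussian with variance parameter $M\|\Pi e_j\|_2^2/n=M\Pi_{jj}/n$. A $1/2$-net gives
$$
\pr\{\|e_j^\top\Pi\Xi\|_2^2>C\Pi_{jj}(K+t)/n\}\le e^{-t},\qquad t\ge0 .
$$
Rescale and apply Lemma~\ref{l:rows} with $v_j=\Pi_{jj}$, whose sum is at most $h$.
\end{proof}

\subsection{Constructions for the lower bound}

The next lemma builds classes with prescribed means and a common covariance whose mixture is exactly Gaussian. Unlabeled subjects then carry information only through $\Sigma$.

\begin{lemma}\label{l:family}
Let $\pi_k=1/K$. For each symmetric $\Sigma$ with $\|\Sigma-I\|_2\le1/2$ and each $\Delta$ with $\|\Delta\|_2^2\le1/(200K)$, there is a law of $(x,y)$ with
$$
x\sim\mathcal N(0,\Sigma),\qquad\E(x\mid y)=\Delta u_y,\qquad\Cov(x\mid y)=\Sigma-\Delta\Delta^\top,
$$
which satisfies Assumption~\ref{a:tail} with an absolute constant $M_0$. For any set $B$ of coordinates, the Kullback--Leibler divergence between two such laws is at most $C\|\Sigma_{BB}-\Sigma_{BB}'\|_F^2$ for $x_B$, and at most $C\|\Sigma_{BB}-\Sigma_{BB}'\|_F^2+C\|\Delta_B-\Delta_B'\|_F^2$ for $(x_B,y)$.
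\end{lemma}

\begin{proof}
Put $\mu_k=\Delta u_k$, $v_k=10\Sigma^{-1}\mu_k$ and $\sigma_k^2=v_k^\top\Sigma v_k$. Since $\|u_k\|_2^2=K-1$, we have $\|\mu_k\|_2^2\le1/200$ and $\sigma_k^2\le1$. Define
$$
\chi_k(x)=e^{\sigma_k^2/2}\Big\{\frac{\sin(v_k^\top x)}{10}-\frac{\cos(v_k^\top x)}{100}\Big\}+\frac1{100},\qquad\bar\chi=\frac1K\sum_k\chi_k .
$$
Then $|\chi_k|\le1/4$. Draw $x\sim\mathcal N(0,\Sigma)$ and set
$$
\pr(y=k\mid x)=\frac{1+\chi_k(x)-\bar\chi(x)}K\in\Big[\frac1{2K},\frac3{2K}\Big].
$$
Let $\zeta=\exp(\mathrm iv^\top x+v^\top\Sigma v/2)$. Differentiating the Gaussian characteristic function gives $\E\zeta=1$, $\E(x\zeta)=\mathrm i\Sigma v$ and $\E(xx^\top\zeta)=\Sigma-\Sigma vv^\top\Sigma$. Hence
$$
\E\chi_k=0,\qquad\E(x\chi_k)=\mu_k,\qquad\E(xx^\top\chi_k)=\mu_k\mu_k^\top .
$$
As $\sum_k\mu_k=0$ and $K^{-1}\sum_k\mu_k\mu_k^\top=\Delta\Delta^\top$, the label is uniform and the conditional moments are as stated. The density of $x$ given $y$ is at most $3/2$ times the $\mathcal N(0,\Sigma)$ density. So $x$, and hence $x-\mu_y$, is conditionally sub-gaussian with an absolute constant.

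Next, $\E(\zeta\mid x_B)=\exp(\mathrm i\tilde v^\top x_B+\tilde v^\top\Sigma_{BB}\tilde v/2)$, where $\tilde v=\Sigma_{BB}^{-1}(\Sigma v)_B$. Thus $(x_B,y)$ follows the same construction with parameters $(\Sigma_{BB},\Delta_B)$, which satisfy the same constraints. It therefore suffices to bound the divergences when all coordinates are observed.

The divergence between the two Gaussian laws of $x$ is at most $C\|\Sigma-\Sigma'\|_F^2$, because all eigenvalues lie in $[1/2,3/2]$. Given $x$, the divergence between the laws of $y$ is at most their chi-squared divergence. This is at most $2K^{-1}\sum_k(\chi_k-\chi_k')^2$, since centering over $k$ reduces a sum of squares. Moreover,
$$
|\chi_k-\chi_k'|\le|\sigma_k^2-\sigma_k'^2|+|(v_k-v_k')^\top x| ,
$$
and $v_k$ and $\sigma_k^2$ are Lipschitz in $(\mu_k,\Sigma)$ on the stated domain. So $\E(\chi_k-\chi_k')^2\le C\|\mu_k-\mu_k'\|_2^2+C\|\Sigma-\Sigma'\|_F^2$. The chain rule and the identity $K^{-1}\sum_k\|\mu_k-\mu_k'\|_2^2=\|\Delta-\Delta'\|_F^2$ finish the proof.
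\end{proof}

The last lemma is a local packing of the kind used by \citet{VL}. Our version also covers square matrices, as is needed when $q=0$.

\begin{lemma}\label{l:pack}
Let $k=K-1$, let $a\ge2k$ and $h\ge k\vee2$ be integers, and let $0<\delta\le1/4$. There is a set $\Qcal$ of $a$-sparse $h\times k$ matrices with orthonormal columns and pairwise Frobenius distances in $[\delta/8,4\delta]$, such that $|\Qcal|\ge4$ and
$$
\log|\Qcal|\ge c(a\wedge h)\Big\{K+\log\frac{eh}{a\wedge h}\Big\}.
$$
\end{lemma}

\begin{proof}
Put $k'=\lceil k/2\rceil$, $a'=\lfloor(a\wedge h)/2\rfloor$ and $h'=h-k'$. Then $h'\ge\lfloor h/2\rfloor\ge a'\ge1$. Consider the $a'$-sparse $h'\times k'$ matrices $H$ with $\|H\|_F\le\delta$.

On a fixed set of $a'$ rows, a volume comparison gives a $\delta/4$-separated set of at least $4^{a'k'}$ such matrices. If $h'\ge4a'$, there are at least $\exp\{0.233a'\log(h'/a')\}$ vectors in $\{0,1\}^{h'}$ with $a'$ ones and pairwise Hamming distances above $a'/2$ \citep[Lemma~4.10]{Mas}. Multiplied by $\delta/\sqrt{a'}$ and placed in the first column, they give a second $\delta/4$-separated set. The larger of the available sets has the required cardinality, because $k'\ge K/3$, $a'\ge(a\wedge h)/3$ and $h'\ge h/3$.

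Let $Q(H)$ consist of the first $k$ columns of the orthogonal matrix $\exp B(H)$, where
$$
B(H)=\begin{pmatrix}0&-H^\top\\H&0\end{pmatrix}.
$$
It has at most $k+a'\le a$ nonzero rows. Write $B=B(H)$ and $B'=B(H')$. The first $k$ columns of $B-B'$ have Frobenius norm between $\|H-H'\|_F$ and $\sqrt2\|H-H'\|_F$. Since $\|B^j-B'^j\|_F\le j4^{1-j}\|B-B'\|_F$, the higher terms of the exponential series contribute at most $\sqrt2(e^{1/4}-1)\|H-H'\|_F\le\|H-H'\|_F/2$. Hence
$$
\tfrac12\|H-H'\|_F\le\|Q(H)-Q(H')\|_F\le2\|H-H'\|_F ,
$$
and the image of the separated set is the required $\Qcal$.
\end{proof}

\end{document}
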